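# Too Close to Care: Every Voting Rule Is Near One with a Logarithmic Competitive Ratio for Next-Best Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

When voters reveal their rankings of $m$ alternatives one position at a time, every Condorcet-consistent rule can require $\Omega(m)$ times as many queries as would suffice in hindsight. We ask how much of this overhead remains if a rule may be changed in close elections. For every rule $f$ and $0<\varepsilon\le1$, we construct a rule with competitive ratio at most $4\log_2(m)/\varepsilon$, each of whose winners would win under $f$ after at most an $\varepsilon$ fraction of the ballots are changed. For $m^{-1/2}\le\varepsilon\le1/64$, this bound is optimal up to a constant factor for an explicit scoring rule, even against zero-error randomized algorithms. Measuring closeness by additive score, we characterize the families of scoring rules for which the dependence on $m$ disappears. Finally, for $1/m\le\varepsilon\le1/20$, the optimal ratio is $\Theta(1/\varepsilon)$ both among rules that elect every $(1/2+\varepsilon)$-supermajority Condorcet winner and among rules with metric distortion at most $3+\varepsilon$.

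## 1 Introduction

A group that must choose one of a thousand proposals cannot ask its members to rank them all. A lighter interface asks each voter for her favorite proposal, and returns for her next favorite only if the outcome is still in doubt. Shah and Yu [SY26] evaluate such *next-best queries* by the *competitive ratio*, which compares the queries an algorithm makes with the fewest that would have proved the outcome of the same election. With $m$ alternatives, they obtain a ratio of $O(\sqrt m)$ for Borda count. In contrast, veto and all Condorcet-consistent rules force a ratio of $\Omega(m)$, which is asymptotically no better than collecting complete ballots.

Their hard instances are decided by one or two ballots. A designer who is committed to Condorcet's principle may care little about who wins such an election, and may be willing to rewrite the rule there. It is not clear that this helps. The new rule has its own boundaries between outcomes, near which a few hidden ballots are again decisive. It also has its own benchmark, because every shortcut that it grants the algorithm becomes available in hindsight as well. We therefore ask:

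> *How small can the competitive ratio be made by changing a voting rule only in close elections?*

### 1.1 Our Results

Call a rule an *$\varepsilon$-variant* of $f$ if each of its winners can be made a winner of $f$ by changing at most $\varepsilon n$ of the $n$ ballots. Call it *$\varepsilon$-Condorcet* if it elects, as sole winner, any alternative that beats each rival with more than $(1/2+\varepsilon)n$ votes. Our upper bounds hold for $0<\varepsilon\le1$ and use deterministic algorithms.

Section 3 shows that merely ignoring close elections is not enough. Deterministic algorithms for Condorcet-consistent rules have ratio $\Omega(m)$ even on landslides. It also shows that every $\varepsilon$-Condorcet rule with $\varepsilon\le1/20$ has ratio $\Omega(\min\{m,1/\varepsilon\})$.

Section 4 contains our main upper bound: *every* rule $f$ has an $\varepsilon$-variant with competitive ratio at most $4\log_2(m)/\varepsilon$. The gain does not come from inflating the benchmark, since the same algorithm is within a factor $4/\varepsilon$ of the hindsight optimum for $f$ itself. At this level of generality we bound only queries, and not computation.

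Section 5 shows that the logarithm is necessary. For the scoring vector $(1,\frac12,\ldots,\frac12,0)$ and $6/(m-1)\le\varepsilon\le1/64$, the best ratio of any $\varepsilon$-variant is $\Theta(\log(\varepsilon m)/\varepsilon)$, even with zero-error randomization. When closeness is measured by additive score, we determine exactly which families of scoring rules admit a ratio independent of $m$ for every $\varepsilon$. They include Borda, harmonic and $k$-approval.

Section 6 gives an $\varepsilon$-Condorcet rule with ratio at most $4/\varepsilon$, and a rule with metric distortion at most $3+\varepsilon$ and ratio $O(1/\varepsilon)$. Both run in polynomial time, and both ratios are optimal up to constants for $1/m\le\varepsilon\le1/20$. Distortion exactly $3$ forces a ratio of $\Omega(m)$. The proofs for distortion are in the appendix.

### 1.2 Related Work

**Competitive analysis.** Hosseini et al. [HMSS21] introduced next-best queries for matching. The closest work is [SY26], whose model we use and whose Condorcet construction we adapt in Section 3. Comparisons with instance-specific optima also appear in database aggregation [FLN03], where the ratios depend on the number of lists (our voters), and in decision-tree complexity [GKN20]. To our knowledge, the competitive ratio has not previously been optimized over the rules near a given one.

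**Approximate winners.** Lu and Boutilier [LB11] proposed eliciting preferences until the minimax regret is small. Our algorithm follows their scheme, and our contribution is its schedule of checkpoints and tolerances, together with the competitive analysis. Other work approximates rules from ballots of a fixed length [BS19, ABL20], or samples complete ballots under a promised margin of victory [BD15]. Treating an approximation as a voting rule in its own right follows Caragiannis et al. [CKKP14].

**Metric distortion.** The optimal deterministic distortion is $3$ [ABE+18, GHS20]. The worst-case communication needed for low distortion is studied in [Kem20, CCW26]. Shah and Yu suggest distortion as a future target for instance-wise analysis, and Theorem 6 provides such a result.

## 2 Model

**Problem instances.** There are $n$ voters $V$ and $m\ge2$ alternatives $A$. A *profile* $P$ gives each voter $v$ a strict ranking $\succ_v$ of $A$, called her ballot. We write $n_{a\succ b}$ for the number of voters who prefer $a$ to $b$. A *voting rule* maps every profile to a nonempty set of winners.

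**Certificates.** For a depth vector $e\in\{0,\ldots,m-1\}^V$, write $P'\sim_eP$ if every voter $v$ has the same top $e_v$ positions in both profiles. For an integer $d$, the relation $P'\sim_dP$ refers to the constant vector. We call $e$ a *certificate for $f$ at $P$* if $f(P')=f(P)$ whenever $P'\sim_eP$. Its cost is $|e|=\sum_ve_v$, and $\mathrm{OPT}_f(P)$ is the least cost of a certificate.

**Elicitation and competitive ratio.** A query reveals the next position of one voter's ballot. A deterministic algorithm for $f$ makes queries adaptively, and may halt only when its depths form a certificate for $f$. A randomized algorithm is a distribution over deterministic ones, so it never errs. The *competitive ratio* of an algorithm for $f$ is the least $C$ such that its expected number of queries is at most $C\cdot\mathrm{OPT}_f(P)$ on every profile. The ratio of a rule is the infimum over its algorithms.

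**Losses.** The following definition covers all our notions of closeness.

**Definition 1.** A *loss* is a function $L(a,P)\ge0$ such that every profile has an alternative of loss zero, and changing one ballot changes $L(a,\cdot)$ by at most $1$. A rule $g$ is *$\varepsilon$-accurate for $L$* if $L(a,P)\le\varepsilon n$ whenever $a\in g(P)$.

For a rule $f$, let $L_f(a,P)$ be the fewest ballots that must be changed to make $a$ a winner of $f$, or $n+1$ if this is impossible. This is a loss, and for $\varepsilon\le1$ its $\varepsilon$-accurate rules are exactly the $\varepsilon$-variants of $f$. These variants are also $\varepsilon$-accurate for every other loss that vanishes on the winners of $f$.

## 3 Warm Up: Landslides and Supermajorities

Let $m\ge4$, let $n$ be a multiple of $80$, and let $1\le k\le n/16$ be an integer. Partition $A$ into $\{w,c\}$ and two blocks $B_1,B_2$ whose sizes differ by at most one, each with a fixed internal order. We use the profiles in Table 1, where each voter of $Z_1\cup Z_2$ is either *ordinary* or *special*.

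| Group | No. of voters | Ballot |
|---|---|---|
| $X$ | $n/2-2k$ | $w\succ c\succ B_1\succ B_2$ |
| $Z_i$ for $i=1,2$ | $n/4+k$ each | ordinary: $B_i\succ c\succ B_{3-i}\succ w$ |
| | | special: $B_i\succ w\succ c\succ B_{3-i}$ |

*Table 1: Profiles with hidden supporters of $w$.*

To learn the type of a voter in $Z_i$, an algorithm must *inspect* her, meaning query her to depth $|B_i|+1\ge m/3$. We need two facts.

- **(F1)** If each $Z_i$ has at least $t$ special voters, then $n+2tm$ queries suffice to reveal that at least $n/2-2k$ voters rank $w$ first, and that $n_{w\succ a}\ge n/2-2k+t$ for all $a\ne w$. Query $X$ to depth one, and query $t$ special voters of each group fully.
- **(F2)** If at most $k$ voters are special, then at least $n/2+k$ voters rank $w$ last, and $n_{c\succ a}\ge n/2+k$ for all $a\ne c$. For $a\in B_{3-i}$, use the $3n/4-k$ voters of $X\cup Z_i$.

Could we keep the rule and simply leave close elections out of the analysis? For deterministic algorithms, we cannot.

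**Proposition 1.** *Every deterministic algorithm for a Condorcet-consistent rule has ratio $\Omega(m)$, even on profiles in which one alternative beats each rival with at least $60\%$ of the votes.*

*Proof.* Take $k=1$. If nobody is special, then $c$ is the Condorcet winner by (F2). If at most $n/8$ voters are ordinary, then $w$ beats each rival with at least $5n/8-1\ge0.6n$ votes by (F1). So the algorithm inspects more than $n/8$ voters when nobody is special.

Keep the first $n/8$ of these voters ordinary, and make the rest of $Z_1\cup Z_2$ special. On this profile the algorithm still makes at least $nm/24$ queries, while (F1) with $t=3$ gives a certificate of cost at most $n+6m$. Now let $n$ grow. ∎

The rule itself must therefore change. The next result limits what such a change can achieve.

**Theorem 1.** *Let $m\ge4$ and $0\le\varepsilon\le1/20$. Every algorithm for an $\varepsilon$-Condorcet rule, even a randomized one, has competitive ratio $\Omega(\min\{m,1/\varepsilon\})$.*

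*Proof.* Take $n\ge10m$ and $k=\lfloor\varepsilon n\rfloor+1$, so that $\varepsilon n<k\le n/16$. In each $Z_i$, independently choose a uniformly random set of $5k$ voters to be special. By (F1), the outcome is $\{w\}$, and it has a certificate of cost at most $n+10km\le n(2+10\varepsilon m)$.

The algorithm must inspect more than $k$ special voters. Otherwise all uninspected voters could be ordinary, and then $w$ would not win, by (F2).

Each of the first $n/80$ inspections finds a special voter with conditional probability at most $5k/(n/8)$. Together they find at most $k/2$ in expectation. By Markov's inequality, more than $n/80$ inspections are needed with probability at least $1/2$. The expected cost is thus at least $nm/480$, so some profile has ratio at least $m/(480(2+10\varepsilon m))$. ∎

## 4 Arbitrary Voting Rules

Fix a loss $L$. Define the *regret* of $a$ at depth $d$, and the minimax regret, by

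$$R_d(a,P)=\max_{P'\sim_dP}L(a,P'),\qquad \rho_d(P)=\min_{a\in A}R_d(a,P).$$

Both depend only on the top $d$ positions and are nonincreasing in $d$. Also, $\rho_{m-1}(P)=0$.

A natural plan is to elicit level by level until $\rho_d(P)\le\varepsilon n$. Comparing this plan with certificates for the *original* rule is easy. The difficulty is that the plan defines a *new* rule, for which a few deep ballots may certify that the threshold will be crossed. We prevent this by testing only at geometrically spaced depths and tightening the tolerance between tests.

Let $h=\lfloor\log_2m\rfloor$ and $d_j=\min\{2^{j+1}-2,\,m-1\}$. Then $d_0=0$, $d_h=m-1$, and for $1\le j\le h$,

$$\min\{d_{j-1}+2,\,m-1\}\le d_j\le2(d_{j-1}+1).\tag{1}$$

> **Algorithm 1: Checkpoints**
>
> **Input:** a loss $L$ and tolerances $\theta_0\ge\theta_1\ge\cdots\ge\theta_h>0$.
>
> For $j=0,1,\ldots,h$:
> 1. Extend every ballot to depth $d_j$.
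> 2. If $\rho_{d_j}(P)\le\theta_jn$, return $\arg\min_aR_{d_j}(a,P)$.

Let $g(P)$ be the returned set. Then $g$ is a $\theta_0$-accurate voting rule. Algorithm 1 is an elicitation algorithm for $g$, because it runs identically on all profiles consistent with the answers it receives.

For a depth vector $e$, let $N_d(e)$ be the number of voters with $e_v>d$.

**Lemma 1 (Patching).** *If $P'\sim_dP$, there is a profile $P''$ with $P''\sim_dP$ and $P''\sim_eP$ that differs from $P'$ in at most $N_d(e)$ ballots. Moreover, changing one ballot changes every regret by at most $1$.*

*Proof.* Give the voters with $e_v>d$ their ballots from $P$, and the other voters their ballots from $P'$. This proves the first claim.

For the second, let $P$ and $Q$ differ only at voter $v$, and let $P'$ attain $R_d(a,P)$. Giving $v$ her ballot from $Q$ turns $P'$ into a profile $Q'\sim_dQ$ with $L(a,Q')\ge R_d(a,P)-1$. The reverse inequality is symmetric. ∎

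The next lemma gives three reasons why a certificate must query many voters deeply.

**Lemma 2.** *Suppose Algorithm 1 stops at checkpoint $j\ge1$ on $P$. Let $d=d_{j-1}$, let $e$ be a depth vector, and let $N=N_d(e)$.*

*(a) If $L$ vanishes on the winners of $f$, and $e$ is a certificate for $f$ at $P$, then $N>\theta_{j-1}n$.*

*(b) If $e$ is a certificate for $g$ at $P$, then $N>(\theta_{j-1}-\theta_j)n$.*

*(c) Suppose $e$ is a certificate for $g$ at $P$. If some $w\in g(P)$ and $P'\sim_dP$ satisfy $L(w,P')=R_d(w,P)$ and $\rho_{d_j}(P')\le r$, then $N>(\theta_jn-r)/2$.*

*Whenever $N>0$, the algorithm makes at most $(2n/N)\,|e|$ queries.*

*Proof.* The last claim follows from (1), since the algorithm makes $nd_j$ queries and $|e|\ge(d+1)N$. Since the algorithm passed checkpoint $j-1$, we have

$$R_d(a,P)>\theta_{j-1}n\quad\text{for all }a\in A.\tag{2}$$

It also passes that checkpoint on every profile $P''\sim_dP$.

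(a) Take $w\in f(P)$ and $P'\sim_dP$ attaining $R_d(w,P)$, and patch $P'$ to obtain $P''$. Then $w\in f(P'')$, so $0=L(w,P'')>\theta_{j-1}n-N$.

(b) Do the same with $w\in g(P)$. Then $w\in g(P'')$, and the run on $P''$ stops at checkpoint $j$ or later. Hence $\theta_jn\ge L(w,P'')>\theta_{j-1}n-N$.

(c) Patch the given $P'$, and suppose that $r+2N\le\theta_jn$. Lemma 1 gives $\rho_{d_j}(P'')\le r+N\le\theta_jn$, so the run on $P''$ stops exactly at checkpoint $j$. By (2),

$$R_{d_j}(w,P'')\ge L(w,P'')>\theta_jn-N\ge r+N\ge\rho_{d_j}(P'').$$

Thus $w\notin g(P'')$, which contradicts $P''\sim_eP$. ∎

**Theorem 2.** *For every voting rule $f$ and $0<\varepsilon\le1$, there are an $\varepsilon$-variant $g$ of $f$ and a deterministic algorithm for $g$ that, on every profile $P$, makes at most*

$$\frac4\varepsilon\cdot\min\bigl\{\log_2m\cdot\mathrm{OPT}_g(P),\ \mathrm{OPT}_f(P)\bigr\}$$

*queries. If $f$ is anonymous or neutral, then so is $g$.*

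*Proof.* Run Algorithm 1 with $L=L_f$ and $\theta_j=\varepsilon(1-j/(2h))$. Stopping at checkpoint $0$ costs nothing. Otherwise, Lemma 2(a) gives $N>\varepsilon n/2$ for every certificate for $f$, and Lemma 2(b) gives $N>\varepsilon n/(2h)$ for every certificate for $g$. Both bounds follow. The construction commutes with every permutation of voters or alternatives that $f$ respects. ∎

For example, if $f$ is Condorcet-consistent and $\varepsilon<0.1$, this algorithm finds the true winner of the landslides in Proposition 1 with at most $4(n+6m)/\varepsilon$ queries.

**Remark 1.** For a scoring rule $f$ and $1/m\le\varepsilon\le1/4$, the factor $\log_2m$ can be replaced by $2+\log_2(\varepsilon m)$. Indeed, $L_f(w,P')\ge n/2$ if all ballots of $P'$ rank $w$ last and a common alternative first. Patching such a profile at depth $0$ shows that every certificate for an $\varepsilon$-variant costs at least $n/4$. So stopping at a depth $d_j\le1/\varepsilon$ already gives a ratio of at most $4/\varepsilon$. At most $2+\log_2(\varepsilon m)$ checkpoints are deeper, and we spread the decrease in tolerance evenly over those.

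## 5 Positional Scoring Rules

The logarithm in Theorem 2 comes from dividing the tolerance among the checkpoints. We now show that, for some rules, every construction must pay it.

Normalize a scoring vector so that $1=s_1\ge\cdots\ge s_m=0$, and let $\mathrm{sc}(a)$ denote total score. Then

$$L_s(a,P)=\tfrac12\bigl(\max_b\mathrm{sc}(b)-\mathrm{sc}(a)\bigr)$$

is a loss that vanishes on the winners. What matters is the range of positions that receive intermediate scores.

**Definition 2 (Width).** For $0<\eta\le1/2$, let $J_\eta=\{i:\eta\le s_i\le1-\eta\}$. The *$\eta$-width* of $s$ is $\omega_\eta=\max J_\eta/\min J_\eta$, or $1$ if $J_\eta$ is empty.

Borda and the harmonic rule have $\omega_\eta\le1/\eta$, and $k$-approval has $\omega_\eta=1$. The *best–worst rule* $(1,\frac12,\ldots,\frac12,0)$ ranks alternatives by first places minus last places, and has $\omega_{1/2}=(m-1)/2$.

**Theorem 3.** *Let $0<\eta\le1/2$, $0<\varepsilon\le\eta^2/16$ and $\varepsilon\omega_\eta\ge3$. If $g$ is $\varepsilon$-accurate for $L_s$, then every algorithm for $g$, even a randomized one, has competitive ratio at least*

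$$\frac{\eta^2\ln(\varepsilon\omega_\eta)}{256\,\varepsilon}.$$

*This holds for every sufficiently large number of voters.*

The proof has to locate a hard profile for a rule that we do not know. We give an alternative a chain of supporters at exponentially increasing depths, and remove them one at a time, deepest first. An efficient rule cannot react to any one removal, but an accurate rule must react to some. The induction resembles the contagion argument for Rubinstein's electronic mail game [Rub89].

*Proof.* Write $p=\min J_\eta$, $q=\max J_\eta$, $\omega=q/p$ and $\sigma=s_p$. Then $2\le p<q\le m-1$. Let $n$ be sufficiently large.

**The frame.** We first fix the top $p$ positions of every ballot. Choose two alternatives $w$ and $b$, and put $b$ in position $p$ everywhere. A set $X$ of $\lfloor(\sigma-3\varepsilon)n\rfloor$ voters rank $w$ first. Let $Y=V\setminus X$, so $|Y|\ge\eta n$.

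Fill the remaining positions above $p$, ballot after ballot, by cycling through the other $m-2$ alternatives. No ballot gets a repetition, and each of these alternatives is used at most

$$\frac{n(p-1)}{m-2}+1\le\frac n\omega+1\le\varepsilon n$$

times. In every profile extending this frame, $\mathrm{sc}(b)=\sigma n$, and $\mathrm{sc}(a)\le(\sigma+\varepsilon)n$ for all $a\ne w$.

**The depths.** Put

$$K=\Bigl\lceil\frac{7\varepsilon n}\eta\Bigr\rceil\le\frac{8\varepsilon n}\eta\le\frac{\eta n}2,\qquad\lambda=\frac{\eta\ln(\varepsilon\omega)}{32\,\varepsilon}.$$

We have $\lambda>1$ because $\eta/\varepsilon\ge32$. Define

$$T_0=np,\qquad r_k=\lceil\lambda T_{k-1}/n\rceil,\qquad T_k=T_{k-1}+r_k.$$

Then $p<r_k\le2\lambda T_{k-1}/n$, and hence $T_k\le(1+2\lambda/n)T_{k-1}\le2T_{k-1}$. For $k\le K$, it follows that

$$r_k\le2\lambda p\exp(2\lambda K/n)\le2\lambda p\sqrt{\varepsilon\omega}\le p\omega=q.$$

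The last inequality uses $2\lambda\le\ln(\varepsilon\omega)/\varepsilon\le\sqrt{\varepsilon\omega}/\varepsilon$.

**The chain.** Call a profile *$k$-good* if it extends the frame and there are distinct voters $v_1,\ldots,v_k\in Y$ such that $v_i$ ranks $w$ in her top $r_i$ positions. At most $T_k$ queries suffice to reveal that a profile is $k$-good.

In a $K$-good profile, $\mathrm{sc}(w)\ge|X|+\eta K>(\sigma+3\varepsilon)n$. Every other alternative then has loss greater than $\varepsilon n$, so $g$ returns $\{w\}$. In a $0$-good profile in which all of $Y$ rank $w$ last, $w$ has loss at least $3\varepsilon n/2$ and is not returned.

So there is a least $k$ such that $g$ returns $\{w\}$ on all $k$-good profiles, and $1\le k\le K$. Every $k$-good profile has $\mathrm{OPT}_g\le T_k$. By minimality, some $(k-1)$-good profile $P$ has $g(P)\ne\{w\}$.

**The hard profiles.** Let $v_1,\ldots,v_{k-1}$ witness that $P$ is $(k-1)$-good. Let $U$ be the rest of $Y$, so $|U|\ge\eta n/2$. Since $P$ is not $k$-good, every $u\in U$ ranks $w$ below position $r_k$. Obtain $P^u$ by raising $w$ to position $r_k$ in her ballot. The profile $P^u$ is $k$-good, so $g(P^u)\ne g(P)$.

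On $P$, a deterministic algorithm must therefore query every $u\in U$ to depth $r_k$. Until it does so for $u$, it runs identically on $P$ and $P^u$. If $u$ is the $i$-th voter of $U$ to reach that depth, the cost on $P^u$ is thus at least $ir_k$. Averaged over $u\in U$, the cost is at least

$$\frac{|U|\,r_k}2\ge\frac{\eta\lambda T_{k-1}}4\ge\frac{\eta\lambda}8\,T_k.$$

The same bound on the average holds for any distribution over algorithms. Hence some $P^u$ has ratio at least $\eta\lambda/8$, as claimed. ∎

Taking $\eta=1/2$ and using Remark 1 for the upper bound gives a tight answer.

**Corollary 1.** *For $6/(m-1)\le\varepsilon\le1/64$, the optimal competitive ratio among $\varepsilon$-variants of the best–worst rule is $\Theta(\log(\varepsilon m)/\varepsilon)$, with or without randomization. In particular, the competitive ratio in Theorem 2 is optimal up to a constant factor for $m^{-1/2}\le\varepsilon\le1/64$.*

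### 5.1 A Constant Competitive Ratio for Bounded Width

Large width is the only obstacle. At depths outside the intermediate positions, the tolerance need not decrease at all.

**Theorem 4.** *For every scoring vector $s$ and $0<\varepsilon\le1$, some rule that is $\varepsilon$-accurate for $L_s$ has a deterministic algorithm with competitive ratio at most $(16+4\log_2\omega_{\varepsilon/2})/\varepsilon$.*

*Proof.* Let $\eta=\varepsilon/2$. Call a checkpoint $j\ge1$ *intermediate* if $d_{j-1}+1\in J_\eta$. Since $d_{j-1}+1=2^j-1$, the number $H$ of such checkpoints is at most $1+\log_2\omega_\eta$. Run Algorithm 1 with $\theta_0=\varepsilon$, lowering the tolerance by $\varepsilon/(2H)$ at each intermediate checkpoint and nowhere else. All tolerances are at least $\varepsilon/2$.

Suppose the algorithm stops at $j\ge1$. Let $d=d_{j-1}$, and fix a certificate for $g$. There are three cases.

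*Case 1: $s_{d+1}<\eta$.* An alternative with the highest score from the top $d$ positions has regret less than $\eta n/2$. This contradicts (2).

*Case 2: $j$ is intermediate.* Lemma 2(b) gives a ratio of at most $4H/\varepsilon$.

*Case 3: $s_{d+1}>1-\eta$.* Take $w\in g(P)$ and a profile attaining $R_d(w,P)>0$. Let $b\ne w$ have the highest score in that profile. Obtain $P'$ by raising $b$ to position $d+1$ wherever it is lower. This neither lowers the score of $b$ nor raises that of $w$, so $P'$ also attains $R_d(w,P)$.

Every profile that agrees with $P'$ to depth $d_j$ gives $b$ a score of at least $(1-\eta)n$. Hence $\rho_{d_j}(P')\le\varepsilon n/4$. Lemma 2(c) gives $N>\varepsilon n/8$, and so a ratio of at most $16/\varepsilon$. ∎

**Corollary 2.** *For a family of scoring vectors, one for each $m$, the following are equivalent.*

1. *For every $\varepsilon>0$, there are rules that are $\varepsilon$-accurate for $L_s$ and have competitive ratios bounded in $m$.*
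2. *For every $0<\eta\le1/2$, the widths $\omega_\eta$ are bounded in $m$.*

*Proof.* Theorem 4 shows that the second statement implies the first. If some $\omega_\eta$ is unbounded, apply Theorem 3 with $\varepsilon=\eta^2/16$. ∎

## 6 Condorcet Methods (and Metric Distortion)

Lemma 2(c) applies whenever an alternative that is still in doubt could be overtaken by the next checkpoint. In that situation, much as in Bucklin's rule, a certificate must query many voters to show that no rival got there first. The minimax rule has this property.

Let $\mu(a)=\min_{b\ne a}n_{a\succ b}$, so that the minimax winners are the maximizers of $\mu$. In statements about running time, $\varepsilon$ is rational.

**Theorem 5.** *For $0<\varepsilon\le1$, there is an anonymous and neutral $\varepsilon$-Condorcet rule $g$ whose winners have $\mu$ within $2\varepsilon n$ of the maximum. It has a deterministic polynomial-time algorithm that makes at most*

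$$\min\Bigl\{\frac4\varepsilon\,\mathrm{OPT}_g(P),\ \frac2\varepsilon\,\mathrm{OPT}_{\mathrm{minimax}}(P)\Bigr\}$$

*queries.*

*Proof.* Run Algorithm 1 with $L(a,P)=\frac12(\max_b\mu(b)-\mu(a))$ and all tolerances equal to $\varepsilon$. If $\mu(w)>(1/2+\varepsilon)n$, then every other alternative has $\mu<(1/2-\varepsilon)n$, and hence loss greater than $\varepsilon n$. So $g$ is $\varepsilon$-Condorcet. The bound against minimax follows from Lemma 2(a).

For the other bound, suppose the algorithm stops at $j\ge1$. Let $d=d_{j-1}$ and $w\in g(P)$. Let $k_{xy}$ count the voters who rank $x$ in their top $d$ positions and above $y$, and put

$$\underline\mu(a)=\min_{y\ne a}k_{ay},\qquad\overline\mu(a)=\min_{y\ne a}(n-k_{ya}).$$

These bound $\mu(a)$ from below and above in every profile that agrees with $P$ to depth $d$. Choose $b\ne w$ maximizing $\overline\mu(b)$, and $c\ne w$ with $k_{wc}=\underline\mu(w)$. Possibly $b=c$. By (2),

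$$0<2R_d(w,P)\le\overline\mu(b)-\underline\mu(w).\tag{3}$$

Form $P'$ by continuing each depth-$d$ prefix with $b$, then $c$, skipping either if it is already listed, and then with the remaining alternatives.

Consider any profile that agrees with $P'$ to depth $d_j$. By (1), it places $b$ and $c$ as $P'$ does. A voter prefers $y$ to $b$ only if she is counted in $k_{yb}$, and prefers $w$ to $c$ only if she is counted in $k_{wc}$. Therefore $\mu(b)=\overline\mu(b)$ and $\mu(w)=\underline\mu(w)$. By (3) and the choice of $b$, the alternative $b$ is a minimax winner.

Thus $\rho_{d_j}(P')=0$ and $L(w,P')=R_d(w,P)$. Lemma 2(c) gives $N>\varepsilon n/2$, and so a ratio of at most $4/\varepsilon$.

The same completion shows that, for every alternative $a$,

$$R_d(a,P)=\tfrac12\max\bigl\{0,\ \max_{b\ne a}\overline\mu(b)-\underline\mu(a)\bigr\}.$$

The regrets are therefore computable in polynomial time. ∎

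By Theorem 1, this ratio is optimal up to a constant factor for $1/m\le\varepsilon\le1/20$. Once a small additive slack in the score is allowed, minimax is thus asymptotically easier to elicit than the best–worst rule.

The same tradeoff governs metric distortion. A pseudometric $\delta$ on $V\cup A$ is *consistent* with $P$ if $a\succ_vb$ implies $\delta(v,a)\le\delta(v,b)$. Let $\mathrm{SC}(a)=\sum_v\delta(v,a)$. An alternative $a$ has *distortion at most $D$ at $P$* if $\mathrm{SC}(a)\le D\cdot\mathrm{SC}(o)$ for every $o\in A$ and every consistent $\delta$. A rule has distortion at most $D$ if its winners always do.

**Theorem 6.**

*(a) For $0<\varepsilon\le1$, there is an anonymous and neutral rule with distortion at most $3+\varepsilon$ that has a deterministic polynomial-time algorithm with competitive ratio at most $256/\varepsilon$. This algorithm also makes at most $(64/\varepsilon)\,\mathrm{OPT}_f(P)$ queries, simultaneously for every rule $f$ with distortion at most $3$.*

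*(b) For $m\ge4$ and $0\le\varepsilon\le1/20$, every algorithm for a rule with distortion at most $3+\varepsilon$, even a randomized one, has competitive ratio $\Omega(\min\{m,1/\varepsilon\})$.*

*Proof sketch.* For (a), the loss measures how far the domination graph of [GHS20] is from having a perfect matching. Raising a suitable alternative to the next position makes its regret zero, so Lemma 2(c) applies. For (b), distortion forces the outcomes used in the proof of Theorem 1. Appendix A gives the full argument. ∎

## 7 Discussion

For any fixed $\varepsilon>0$, a linear competitive ratio can be reduced to a logarithmic one by changing the rule only where $\varepsilon n$ ballots could change the outcome. Our results leave several directions open.

**Which rules need the logarithm?** Corollary 2 settles this for scoring rules under additive score loss, and Theorem 5 does so for minimax. We do not know whether Copeland, Kemeny or instant runoff has $\varepsilon$-variants with a ratio independent of $m$.

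**Other outcomes.** The proof of Theorem 2 never uses that the outcomes are alternatives. It applies unchanged to rules that map profiles to committees, rankings or matchings.

**Preserving axioms.** Our construction retains anonymity and neutrality. It offers no guarantee of monotonicity, because raising one alternative can reduce another's regret and stop the elicitation earlier.

> **Open Question:** For every fixed $\varepsilon>0$, does every monotone rule have a monotone $\varepsilon$-variant with a competitive ratio sublinear in $m$?

## Appendix A: Proofs for Section 6

The *domination graph* $G(a,P)$ is a bipartite graph on two copies of $V$. It has the edge $(v,v')$ if voter $v$ ranks $a$ at least as high as the top choice of $v'$. We use two results of [GHS20, Corollary 1 and Section 4]:

- Every profile has an alternative whose domination graph has a perfect matching.
- Every such alternative has distortion at most $3$.

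**Lemma 3.** *Suppose $a$ has distortion at most $3$ at $Q$, and $P$ differs from $Q$ in at most $\kappa n$ ballots, where $\kappa<1/4$. Then $a$ has distortion at most $(3+4\kappa)/(1-4\kappa)$ at $P$. For $\kappa=\varepsilon/32$ and $0<\varepsilon\le1$, this is at most $3+\varepsilon$.*

*Proof.* Fix $o\in A$ and a pseudometric $\delta$ consistent with $P$. If $\delta(a,o)=0$, then $\mathrm{SC}(a)=\mathrm{SC}(o)$. Otherwise, scale so that $\delta(a,o)=1$. The triangle inequality gives

$$x_v:=\delta(v,a)-3\delta(v,o)\le1-2\delta(v,o).$$

Let $M$ consist of the voters whose ballots differ in $P$ and $Q$, together with those who have $\delta(v,o)>2$. For two distinct points, let $\delta'$ equal $3/2$ if at least one is in $M$, and $\min\{\delta,3\}$ otherwise. Then $\delta'$ is a pseudometric consistent with $Q$. Define $x'_v$ from $\delta'$ in the same way, so that $\sum_vx'_v\le0$.

For $v\notin M$, both relevant distances are at most $3$, so $x'_v=x_v$. For $v\in M$, we have $x'_v=-3$. Hence $x_v\le x'_v$ if $\delta(v,o)>2$, and $x_v\le x'_v+4$ for the remaining members of $M$, who number at most $\kappa n$. Since $n\le\mathrm{SC}(a)+\mathrm{SC}(o)$, we obtain

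$$\mathrm{SC}(a)-3\,\mathrm{SC}(o)\le4\kappa n\le4\kappa\bigl(\mathrm{SC}(a)+\mathrm{SC}(o)\bigr).$$

Rearranging proves the lemma. ∎

*Proof of Theorem 6(a).* Let $L(a,P)=\frac12(n-\nu)$, where $\nu$ is the size of a maximum matching in $G(a,P)$. Changing one ballot affects only the edges at two vertices, so $L$ is a loss.

**The rule.** Run Algorithm 1 with all tolerances equal to $\varepsilon/64$, and add a third step at each checkpoint. If step 2 has not returned, but some alternatives have distortion at most $3+\varepsilon$ at every $P'\sim_{d_j}P$, return those alternatives. The resulting rule $g$ is anonymous and neutral.

**Distortion.** Suppose step 2 returns $a$. A maximum matching in $G(a,P)$ leaves at most $\varepsilon n/32$ left vertices unmatched. Move $a$ to the top of these voters' ballots. No edge is lost, and their left vertices become adjacent to every right vertex, so a perfect matching now exists. By Lemma 3, $a$ has distortion at most $3+\varepsilon$ at $P$. Alternatives returned in step 3 have this property by definition.

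For the cost bounds, suppose the algorithm stops at checkpoint $j\ge1$, and let $d=d_{j-1}$.

**Comparison with $f$.** Let $f$ have distortion at most $3$, let $e$ be a certificate for $f$ at $P$, and take $a\in f(P)$. Suppose $N_d(e)\le\varepsilon n/32$. Lemmas 1 and 3 then show that $a$ has distortion at most $3+\varepsilon$ at every $P'\sim_dP$, so the algorithm would have stopped earlier. Hence $N_d(e)>\varepsilon n/32$, and the cost is at most $64|e|/\varepsilon$.

**Comparison with $g$.** The proof of Lemma 2(c) is unaffected by step 3. Inequality (2) still holds, the run on the patched profile still reaches checkpoint $j$, and step 2 takes priority there.

Take $w\in g(P)$. Let $P^0\sim_dP$ rank $w$ last wherever it is unrevealed. Every such profile attains $R_d(w,P)$. For $d=0$, this is because its graph for $w$ is empty. For $d\ge1$, the top choices are fixed, so its graph for $w$ is contained in that of every other completion.

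Choose $b$ with $L(b,P^0)=0$. By (2), $b\ne w$. Obtain $P'$ by raising $b$ to position $d+1$ wherever it is lower. The alternative $w$ remains last wherever it was unrevealed, so $L(w,P')=R_d(w,P)$.

The graph for $b$ has lost no edges, and it is now determined by the top $d+1$ positions. Thus $\rho_{d_j}(P')=0$. Lemma 2(c) gives $N>\varepsilon n/128$, and so a ratio of at most $256/\varepsilon$.

**Running time.** The description of $P^0$ reduces each regret to one maximum matching computation. The pseudometrics consistent with some completion of the revealed prefixes form a cone defined by polynomially many linear inequalities. Step 3 therefore requires one linear program for each pair of alternatives, as in [GKM17]. ∎

*Proof of Theorem 6(b).* The proof of Theorem 1 uses only two properties of the rule. It must return $\{w\}$ on every profile consistent with the queries of (F1) for $t=5k$, and it must not return $w$ in the situation of (F2). We verify both, recalling that $\varepsilon n<k\le n/16$.

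For the first property, we use a metric from [CR22]. Put all alternatives at pairwise distance $2$, and place the voters who rank $w$ first at $w$. Every other voter is at distance $1$ from $w$ and from the alternatives she prefers to $w$, and at distance $3$ from the rest. The triangle inequality holds on $A\cup\{v\}$ for each voter $v$, so shortest paths extend these distances to a consistent pseudometric.

We have $0<\mathrm{SC}(w)\le n/2+2k$, and $\mathrm{SC}(a)=\mathrm{SC}(w)+2n_{w\succ a}$ for every $a\ne w$. Therefore

$$\frac{\mathrm{SC}(a)}{\mathrm{SC}(w)}\ge1+\frac{2(n/2+3k)}{n/2+2k}\ge3+\frac{2k}n>3+\varepsilon,$$

and the rule must return $\{w\}$.

For the second property, work on the real line. Place $w$ at $2$ and all other alternatives at $0$. Place the voters who rank $w$ last at $0$, and the remaining voters at $1$. This is consistent with the profile, and (F2) gives

$$\frac{\mathrm{SC}(w)}{\mathrm{SC}(c)}\ge1+\frac{2(n/2+k)}{n/2-k}>3+\varepsilon.$$

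So the rule does not return $w$. ∎
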